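# The Exponential Price of Open-Loop Control of a SIR Epidemic With Small ICU Capacity and Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a closed deterministic SIR epidemic under an intensive care unit (ICU) constraint $i\le i_M$. The contact rate must be scheduled in advance, while the transmissibility or the initial immunity is only known to lie in an interval. The cost $J$ is the integrated reduction of contacts. We assume that every scenario grows without restrictions, declines under full lockdown, and starts with a prevalence between a fixed power of $i_M$ and $i_M$. Feedback then costs $O(1/i_M)$. We prove that the least cost of a schedule that is safe in all scenarios is $\exp((\kappa+o(1))/\sqrt{i_M})$ as $i_M\to0$, with an explicit $\kappa>0$. The lower bound comes from a least action principle, and the upper bound from an explicit reopening rule. Under analogous assumptions, the order $1/\sqrt{i_M}$ of the exponent persists in irreducible multi-group, multi-stage models with uncertain transmissibility. In these models, any schedule is safe only for a set of transmissibilities of measure $O(\sqrt{i_M}\log(2+J))$.

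## 1 Introduction

Epidemic control under a bound on hospital load has been studied intensively since 2020 ([MSW22, AFG22, MR22, FG24], among others). We work with the SIR model [KM27]

$$
s'=-\theta\, b(t)\,s\,i,\qquad i'=\theta\, b(t)\,s\,i-\gamma i,\qquad (s,i)(0)=(s_0,i_0).\tag{1.1}
$$

The control $b$ is measurable with values in $[\beta_*,\beta]$, where $0<\beta_*<\beta$. The factor $\theta>0$ is the transmissibility of the pathogen. A *scenario* is a triple $(\theta,s_0,i_0)$ with $s_0,i_0>0$ and $s_0+i_0\le1$, and $i_0$ is its *seed*. One wishes to minimize the *effort*

$$
J(b)=\int_0^\infty(\beta-b(t))\,dt\tag{1.2}
$$

under the *ICU constraint*

$$
i(t)\le i_M\quad\text{for all }t\ge0.\tag{1.3}
$$

For a known scenario this problem was solved by Miclo, Spiro and Weibull [MSW22] and, with a lockdown of limited strength and a herd immunity target, by Avram, Freddi and Goreac [AFG22]. One waits, brakes if necessary, and holds $i=i_M$ until herd immunity. In [AFG22, Theorem 5.6] this policy is written both as a function of time and as a feedback. For one scenario the two descriptions are equivalent. We determine how far apart the two kinds of policy are when the scenario is uncertain.

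Morris, Rossine, Plotkin and Levin [MRPL21] showed that optimized interventions are fragile under timing errors, and called for a study of control under uncertainty. Köhler et al. [KSK+21] concluded from simulations that feedback is needed. Robust feedback laws are constructed in [Ber22, SSP22]. These works show that particular schedules fail, or that particular feedbacks succeed. They leave open whether a better schedule, perhaps a more cautious one or one with repeated lockdowns, could come close to feedback. We know of no earlier lower bound for this problem that holds for all schedules and goes beyond the value of the worst single scenario.

We call a control fixed in advance a *calendar*. Our contributions are these.

1. **A sharp exponential law (Theorem 5.1).** Let $\theta\in[\theta_1,\theta_2]$ and $s_0\in[s_1,s_2]$, where $\gamma/\beta<\theta_1s_1<\theta_2s_2<\gamma/\beta_*$. Let the seeds lie between a fixed power of $i_M$ and $i_M$. As $i_M\to0$, the least effort of a calendar satisfying (1.3) in all scenarios is
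$$
\exp\Big(\frac{\kappa+o(1)}{\sqrt{i_M}}\Big),\qquad \kappa=\sqrt{\frac{s_2}{2}}\,\log\frac{\theta_2}{\theta_1}+\sqrt2\,\big(\sqrt{s_2}-\sqrt{s_1}\big).\tag{1.4}
$$
A feedback that does not know the scenario needs only $O(1/i_M)$.

2. **An exact result for an unknown seed (Theorem 4.1).** Suppose that only the seed is unknown and that it can be arbitrarily small. Suppose also that full lockdown stops growth and that doing nothing violates (1.3) for every seed. Then a lockdown followed by constant mitigation minimizes the long-run average effort. Here $i_M$ need not be small.

3. **General models and typical scenarios (Theorem 6.1).** Under assumptions analogous to those in item 1, the logarithm of the least effort has order $i_M^{-1/2}$ in irreducible compartmental models with uncertain $\theta$. These include SEIR and age-structured models. A calendar whose effort is polynomial in $1/i_M$ violates the constraint for all but a vanishing fraction of the values of $\theta$.

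The mechanism is a delay of the kind familiar from slow passage through an epidemic threshold [JKPS21]. While a calendar handles the most transmissible scenarios, it suppresses the others. These return after a time comparable to the time already elapsed. If restrictions have meanwhile been relaxed by much more than $\sqrt{i_M}$, they overflow. The difficulty is to show that no irregular calendar escapes this mechanism.

For the sharp constant we use the function that delimits the no-effort zone in [AFG22] as a kinetic energy. Lagrangians of this entropic type go back to Volterra [Vol37], and the Hamiltonian structure of the SIR model is known [Nut90, BBG20]. What we add is their use against an arbitrary control: minimizing a truncated action produces a scenario in which that control fails.

Section 2 states the robust problem, and Section 3 sets up the variational tool. Sections 4 and 5 apply it to unknown seeds and to uncertain parameters. Section 6 treats general models, using a lemma on positive systems that is proved in the Appendix. Section 7 concludes.

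**Notations.**

1. Primes denote derivatives in $t$, or in the only variable of a function. Dots denote derivatives in the time $\tau$ of Section 3.
2. In proofs we write $\varepsilon=i_M$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, never depend on $\varepsilon$, the calendar, the time, or the scenario within the given ranges.

## 2 A Robust Formulation

A calendar is *safe* for a scenario if the corresponding solution of (1.1) satisfies (1.3).

**Problem 2.1.** Given a set $\Omega$ of scenarios, minimize $J(b)$ over the calendars that are safe for every scenario in $\Omega$. The infimum is denoted by $V(\Omega)$.

The first assertion below shows that the strict target of [AFG22] is implicit in this problem. The second gives a benchmark, by a relay in the spirit of [Ber22].

**Proposition 2.2.**

1. *If $\Omega$ is compact and $J(b)<\infty$, there is $t_f$ such that $s(t_f)<\gamma/(\theta\beta)$ in every scenario of $\Omega$.*
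2. *Consider the feedback that starts with $\beta$, switches to $\beta_*$ when $i=i_M$, and switches back when $i=i_M/2$. In every scenario with $\theta\beta_*s_0\le\gamma$ and $i_0\le i_M$, it satisfies (1.3) with effort at most $2\beta/(\gamma i_M)$.*

**Proof.** Since $(s+i)'=-\gamma i$, we have $\int_0^\infty i\le1/\gamma$. If $s\ge\gamma/(\theta\beta)$ at all times, then $i\ge i_0e^{-\gamma J(b)/\beta}$, which is impossible. So each scenario reaches the target. A common $t_f$ exists by compactness, continuous dependence and the monotonicity of $s$.

The relay is safe because $i$ does not increase under $\beta_*$. It uses $\beta_*$ only when $i\ge i_M/2$, hence for a total time of at most $2/(\gamma i_M)$. $\square$

Conversely, a calendar that respects the constraint up to $t_f$ and meets this target remains safe if it is continued by $\beta$. For compact $\Omega$, Problem 2.1 is therefore the robust version of [AFG22, Problem 3.1], with a pure effort cost and a free horizon.

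## 3 Least Action Approach. General Considerations

### 3.1 A change of variables

Given a calendar, put

$$
\tau=\int_0^tb,\qquad a=\frac\gamma b,\qquad w(\tau)=\int_0^\tau a=\gamma t,\qquad h=\frac\gamma\beta,\qquad S=\theta s,\qquad I=\theta i .
$$

Calendars correspond to arbitrary measurable functions $a(\tau)\in[h,\gamma/\beta_*]$, and

$$
\dot S=-SI,\qquad \dot I=(S-a)I,\qquad J=\int_0^\infty\Big(\frac ah-1\Big)d\tau .\tag{3.1}
$$

In particular,

$$
w(\tau)\le h(\tau+J).\tag{3.2}
$$

The ICU constraint reads $I\le\theta i_M$. The function $q=\log I+w$ satisfies $\dot q=S$, and the system in (3.1) is the Euler–Lagrange equation of $\ell(\dot q)-e^{q-w(\tau)}$, where $\ell(v)=v\log v-v$. We also set

$$
K(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v)=u\log\frac uv-u+v\ \ge0 .
$$

For constant $a$, the quantity $I+K(a,S)$ is conserved. The curved boundary of the no-effort zone in [AFG22, Theorem 2.3] is $i=i_M-K(h,s)$.

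### 3.2 Minimizers of a truncated action

Fix $\eta>0$. Choose a nondecreasing $C^2$ function $\pi:\mathbb R\to(0,1+\eta]$, with bounded first and second derivatives, such that $\pi(x)=e^x$ for $x\le0$. Given a calendar, a time $T>0$ and a continuous *level* $m:[0,T]\to(0,\infty)$, define

$$
U(\tau,q)=m(\tau)\,\pi\big(q-w(\tau)-\log m(\tau)\big).
$$

Then $0\le U\le(1+\eta)m$ and $0\le U_q\le C m$. Wherever $e^{q-w}\le m$, we have $U=U_q=U_{qq}=e^{q-w}$.

**Proposition 3.1.** *Let $q_1\le q_2<q_T$ and $G\in C^1(\mathbb R)$. The functional*

$$
G(q(0))+\int_0^T\big[\ell(\dot q)-U(\tau,q)\big]\,d\tau
$$

*has a minimizer among nondecreasing absolutely continuous paths with $q(0)\in[q_1,q_2]$ and $q(T)=q_T$. For a minimizer, put*

$$
S=\dot q,\qquad I=e^{q-w},\qquad \zeta(\tau)=\frac{q(\tau)-q(0)}\tau,\qquad \zeta(0)=S(0).
$$

*Then the following hold.*

1. *$S$ is positive, nonincreasing and $C^1$, with $\dot S=-SU_q$. Thus $(S,I)$ solves (3.1) as long as $I\le m$.*
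2. *If $q(0)<q_2$, then $\log S(0)\le G'(q(0))$. If $q(0)>q_1$, then $\log S(0)\ge G'(q(0))$.*
3. *For every $\tau\le T$, we have $\int_0^\tau K(S,\zeta)\le(1+\eta)\int_0^\tau m$.*
4. *If $I\le m$ on $[0,\tau]$, then $\int_0^\tau I\le2\sqrt{\bar m}\,\big(1+1/S(\tau)\big)$, where $\bar m=\max m$.*

**Proof.** Existence follows from the direct method, since $\ell$ is convex and superlinear on $[0,\infty)$ and $U$ is bounded and continuous.

*Assertion 1.* Let $\phi(\tau)=\int_\tau^TU_q(\tau',q(\tau'))\,d\tau'$. Let $v$ be the positive multiple of $e^\phi$ with $\int_0^Tv=\int_0^TS$. Compare $q$ with the path that has the same endpoints and velocity $S+\lambda(v-S)$. Using the convexity of $\ell$ and letting $\lambda\downarrow0$, we obtain

$$
0\le\int_0^T\big[\ell(v)-\ell(S)-\phi\,(v-S)\big]=-\int_0^TK(S,v).
$$

Hence $S=v$ almost everywhere, which proves the assertion.

*Assertion 2.* Since $S$ is bounded away from zero, we may use small Lipschitz variations $\delta$ that respect the endpoint conditions. The first variation is $\big(G'(q(0))-\log S(0)\big)\delta(0)$.

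*Assertion 3.* Replacing $q$ by its chord on $[0,\tau]$ gives

$$
\int_0^\tau\ell(S)-\tau\ell(\zeta(\tau))\le(1+\eta)\int_0^\tau m .
$$

The left side vanishes at $\tau=0$. Its derivative is $K(S,\zeta)$, because $\tau\dot\zeta=S-\zeta$.

*Assertion 4.* The second variation gives $\int_0^\tau I\delta^2\le\int_0^\tau\dot\delta^2/S$ for every Lipschitz $\delta$ vanishing at $0$ and $\tau$. Take

$$
\delta(\tau')=\min\{1,\ \sqrt{\bar m}\,\tau',\ \sqrt{\bar m}\,(\tau-\tau')\}.
$$

The right side is at most $2\sqrt{\bar m}/S(\tau)$. The set where $\delta<1$ has length at most $2/\sqrt{\bar m}$, so it contributes at most $2\sqrt{\bar m}$ to $\int_0^\tau I$. $\square$

## 4 Unknown Seeds and Constant Mitigation

In this section $\theta=1$, and $s_0$ is known, with $i_M<s_0\le1-i_M$. The function $K(\cdot,s_0)$ decreases from $s_0$ to $0$ on $[0,s_0]$. Define $a_f\in(0,s_0)$ and the *flattening rate* $\beta_f$ by

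$$
K(a_f,s_0)=i_M,\qquad \beta_f=\gamma/a_f .
$$

Under the constant rate $\beta_f$, the peak tends to $i_M$ as the seed tends to zero.

**Theorem 4.1.** *Assume $\beta_f<\beta$, and let $0\le\underline i<\bar i\le i_M$. Let $b$ be safe for every seed in $(\underline i,\bar i]$.*

1. *For every $t>0$ such that $\underline i\,\exp\big(s_0\int_0^tb-\gamma t\big)\le i_M$,*
$$
\int_0^tb\ \le\ \beta_f\Big(t+\frac1\gamma\log\frac{i_M}{\bar i}\Big).\tag{4.1}
$$
2. *If $\underline i>0$, then*
$$
J(b)\ \ge\ \frac{\beta-\beta_f}{\beta_fs_0-\gamma}\,\log\frac{\bar i}{\underline i}-\frac\beta\gamma\log\frac{i_M}{\bar i}.
$$
3. *If $\underline i=0$, then $\liminf_{t\to\infty}\frac1t\int_0^t(\beta-b)\ge\beta-\beta_f$. If moreover $\beta_*s_0\le\gamma$, this bound is attained by a safe calendar equal to $\beta_*$ on an initial interval and to $\beta_f$ afterwards.*

**Proof.** *Assertion 1.* Put $T=\int_0^tb$ and take a constant level $m>i_M$. Set

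$$
q_T=\gamma t+\log m,\qquad q_2=\log\bar i,\qquad \xi=\frac{q_T-q_2}T .
$$

We claim that either $\xi\ge s_0$ or $K(\xi,s_0)\le(1+\eta)m$.

Suppose $\xi<s_0$. Apply Proposition 3.1 with $q_1=q_T-s_0T<q_2$ and $G(q)=q\log s_0$. Up to a constant, the functional is $\int_0^T[K(\dot q,s_0)-U]$. Comparison with the line of slope $s_0$ shows that the minimizer satisfies

$$
\int_0^TK(S,s_0)\le(1+\eta)mT.\tag{4.2}
$$

Assume that $q(0)<q_2$, so that $S(0)\le s_0$. If $q(0)>q_1$, the reverse inequality follows from Proposition 3.1(2). If $q(0)=q_1$, it holds because $S$ is nonincreasing with mean $s_0$. So $S(0)=s_0$. Also $I(0)\in(\underline i,\bar i]$, since the condition on $t$ gives $e^{q_1}>\underline i$.

Thus $(S,I)$ is one of the admitted epidemics until $I$ first equals $m$. This happens by time $T$, because $I(T)=m$. Since $m>i_M$, this contradicts safety. Therefore $q(0)=q_2$, and Jensen's inequality in (4.2) proves the claim.

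Letting $\eta\downarrow0$ and $m\downarrow i_M$, we get $\gamma t+\log(i_M/\bar i)\ge a_fT$, which is (4.1).

*Assertion 2.* We may assume $J(b)<\infty$. By (3.2) and $s_0>h$, there is $T$ with $s_0T-w(T)=\log(i_M/\underline i)$. Then (4.1) gives $(s_0-a_f)T\ge\log(\bar i/\underline i)$, and also

$$
hJ\ge w(T)-hT\ge(a_f-h)T-\log(i_M/\bar i).
$$

Combining the two inequalities gives the assertion.

*Assertion 3.* The lower bound follows from (4.1). To attain it, use $\beta_*$ until $\tau_0=(s_0-a_f)/(a_fi_M)$, and $\beta_f$ afterwards. On $[0,\tau_0]$ the prevalence does not increase. If $S(\tau_0)\le a_f$, it never increases. Otherwise $s_0-S(\tau_0)\ge a_f\tau_0I(\tau_0)$, and the convexity of $K(a_f,\cdot)$ gives

$$
K(a_f,S(\tau_0))\le i_M\,\frac{S(\tau_0)-a_f}{s_0-a_f}\le i_M-I(\tau_0).
$$

Safety follows because $I+K(a_f,S)$ is conserved after $\tau_0$. $\square$

**Remark 4.2.**

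1. Constant mitigation is wasteful for a known scenario [MSW22]. Assertion 3 identifies a setting in which it is optimal, in agreement with the advice in favour of sustained measures in [MRPL21].
2. The first example of [AFG22] has $\beta=0.16$, $\beta_*=0.08$, $\gamma=0.06$, $s_0=0.7$ and $i_M=0.02$, so $\beta_f\approx0.111$. For seeds in $(10^{-8},10^{-3}]$, Assertion 2 gives $J>23$ for every safe calendar. The optimal feedback has effort $\frac{\beta}{\gamma i_M}\big(K(h,s_0)+i_0-i_M\big)<10$.

## 5 Uncertain Parameters and Optimal Calendars

Fix $\nu>1$, $0<\theta_1\le\theta_2$ and $0<s_1\le s_2<1$. Put $\sigma_j=\theta_js_j$ and assume

$$
\frac\gamma\beta<\sigma_1<\sigma_2<\frac\gamma{\beta_*}.\tag{5.1}
$$

One of the two intervals may be a single point.

**Theorem 5.1.** *Assume (5.1). For each small $i_M$, let $\mathcal I$ be any nonempty subset of $[i_M^\nu,i_M]$, and let $\Omega=[\theta_1,\theta_2]\times[s_1,s_2]\times\mathcal I$. Then, with $\kappa$ as in (1.4),*

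$$
\lim_{i_M\to0}\sqrt{i_M}\,\log V(\Omega)=\kappa .
$$

In particular, knowing the seed exactly does not change the rate. For the proof, define

$$
\mu(\sigma)=\max\{\theta_1,\ \sigma/s_2\},\qquad f(\sigma)=\sqrt{2\sigma\mu(\sigma)}\qquad(\sigma>0).
$$

For $\sigma\in[\sigma_1,\sigma_2]$, the number $\mu(\sigma)$ is the least $\theta$ among the scenarios with $S(0)=\sigma$. It gives the tightest of the constraints $I\le\theta\varepsilon$. Splitting the integral at $\theta_1s_2$ shows that

$$
\kappa=\int_{\sigma_1}^{\sigma_2}\frac{d\sigma}{f(\sigma)} .
$$

Below, constants may depend on $\eta$ and $r_*$, and $\varepsilon$ is small once these are fixed.

### 5.1 Proof of the lower bound

Fix $r_*,\eta>0$ with $(1+\eta)r_*<\kappa$. Let $Y$ solve

$$
Y'=-(1+\eta)f(Y)\ \text{ on }[0,r_*],\qquad Y(r_*)=\sigma_1 .
$$

Then $Y(0)<\sigma_2$. Put

$$
T=e^{r_*/\sqrt\varepsilon},\qquad y(\tau)=Y\big(\sqrt\varepsilon\log\max\{1,\tau\}\big),\qquad m(\tau)=(1+\eta)\,\varepsilon\,\mu(y(\tau)).
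$$

Let $b$ be a calendar with $hJ(b)\le(\sigma_1-h)T/2$. We construct a scenario in $\Omega$ for which $b$ is not safe. This gives $V(\Omega)\ge cT$, and the lower bound follows by letting $r_*\uparrow\kappa$.

*Step 1. The minimizer.* Pick $i_0\in\mathcal I$. Apply Proposition 3.1 with

$$
q_j=\log(\theta_ji_0),\qquad q_T=q_2+\sigma_1T,\qquad G'(q)=q+\log(s_2/i_0).
$$

By (3.2), $\log I(T)\ge q_2+(\sigma_1-h)T/2$, which tends to infinity as $\varepsilon\to0$. So there is a first time $\tau_1\in[0,T]$ at which $I\ge m$. Moreover,

$$
\sigma_1\le\zeta(T)\le\sigma_1+C/T.\tag{5.2}
$$

*Step 2. We claim that $\zeta\le y+C\sqrt\varepsilon$ on $[0,T]$.* Put $M=(1+\eta)m$ and

$$
R(\tau)=\int_0^\tau\big[K(S,\zeta)-M\big].
$$

Proposition 3.1(3) gives $-C\varepsilon\tau\le R(\tau)\le0$. Since $S\le\zeta$ and $\ell''(v)=1/v$, we have $K(S,\zeta)\ge(\zeta-S)^2/(2\zeta)$. By the concavity of the square root,

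$$
-\tau\frac d{d\tau}\,2\sqrt\zeta=\frac{\zeta-S}{\sqrt\zeta}\le\sqrt{2K(S,\zeta)}\le\sqrt{2M}+\frac{\dot R}{\sqrt{2M}} .
$$

The definition of $y$ gives $-\tau\frac d{d\tau}2\sqrt y=\sqrt{2M}$ for $\tau>1$.

The weight $\chi=1/(\tau\sqrt{2M})$ decreases on $[1,T]$, because $\tau\dot M/M=O(\sqrt\varepsilon)$. For $1\le\tau\le T$, integration by parts and $R\le0$ yield

$$
\big(2\sqrt\zeta-2\sqrt y\big)(\tau)-\big(2\sqrt\zeta-2\sqrt y\big)(T)\le\int_\tau^T\chi\dot R\le-\chi(\tau)R(\tau)\le C\sqrt\varepsilon .
$$

Together with (5.2) and $y(T)=\sigma_1$, this proves the claim on $[1,T]$. On $[0,1]$ the function $y$ is constant, and $U_q\le C\varepsilon$ gives $\zeta\le S(0)\le e^{C\varepsilon}\zeta(1)$.

*Step 3. Few susceptibles are lost before $\tau_1$.* By (5.2), $S(0)\ge\sigma_1$. For $\tau\le\tau_1$, put $Z(\tau)=\int_0^\tau I=\log(S(0)/S(\tau))$. Proposition 3.1(4) gives

$$
Z\le C\sqrt\varepsilon\,\big(1+e^Z/\sigma_1\big).
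$$

For small $\varepsilon$ this excludes the value $Z=1$. By continuity $Z<1$ on $[0,\tau_1]$, and hence $Z\le C\sqrt\varepsilon$. Since $S\le\zeta$, Step 2 now gives

$$
\sigma_1\le S(0)\le y(\tau_1)+C\sqrt\varepsilon<\sigma_2.\tag{5.3}
$$

*Step 4. The failing scenario.* Define $\theta=I(0)/i_0\in[\theta_1,\theta_2]$, so that $G'(q(0))=\log(\theta s_2)$. We have $S(0)\le\theta s_2$. This follows from Proposition 3.1(2) if $\theta<\theta_2$, and from (5.3) if $\theta=\theta_2$. By Proposition 3.1(2) again, equality holds if $\theta>\theta_1$. Consequently

$$
\theta=\mu(S(0)),\qquad s_0:=S(0)/\theta\in[s_1,s_2].
$$

The scenario $(\theta,s_0,i_0)$ belongs to $\Omega$, and its trajectory is $(S,I)/\theta$ on $[0,\tau_1]$. Since $\mu$ is nondecreasing and Lipschitz, (5.3) shows that its prevalence at $\tau_1$ is at least

$$
\frac{m(\tau_1)}\theta=(1+\eta)\,\varepsilon\,\frac{\mu(y(\tau_1))}{\mu(S(0))}\ge(1+\eta)(1-C\sqrt\varepsilon)\,\varepsilon>\varepsilon .
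$$

So $b$ is not safe for this scenario. $\square$

### 5.2 The calendar, and proof of the upper bound

Fix $\eta\in(0,1)$ with $[\sigma_1-\eta,\sigma_2+\eta]\subset(h,\gamma/\beta_*)$. This time, let

$$
Y'=-(1-\eta)f(Y),\qquad Y(0)=\sigma_2+\eta,
$$

and define $r_*$ by $Y(r_*)=\sigma_1-\eta$. Note that $r_*\to\kappa$ as $\eta\to0$. Put $T=e^{r_*/\sqrt\varepsilon}-1$ and

$$
a(\tau)=Y\big(\sqrt\varepsilon\log(1+\tau)\big),\qquad0\le\tau\le T.\tag{5.4}
$$

On this interval the *reopening speed* $g=-\dot a/a$ equals

$$
g=\frac{(1-\eta)\sqrt\varepsilon}{1+\tau}\,\frac{f(a)}a .
$$

It is decreasing, because the logarithmic derivative of $f(a)/a$ is $O(\sqrt\varepsilon/(1+\tau))$. After $T$, keep $g=g(T)$ until $a$ reaches $h$, and then keep $a=h$.

Thus $g$ is nonnegative and nonincreasing on $[0,\infty)$. Restrictions end by the time $CT/\sqrt\varepsilon$, so $J\le CT/\sqrt\varepsilon$. The upper bound follows, on letting $\eta\to0$, once we show that this calendar is safe. Fix a scenario in $\Omega$ and write $S_0=\theta s_0$.

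*Step 1. The running mean of $a$.* For $\tau'\le\tau\le T$, put $L=\log\frac{1+\tau}{1+\tau'}$. Since $Y'$ is Lipschitz,

$$
a(\tau')=a(\tau)+(1-\eta)\sqrt\varepsilon\,f(a(\tau))\,L+O(\varepsilon L^2).
$$

Now $\int_0^\tau L\,d\tau'=\tau-\log(1+\tau)$ and $\int_0^\tau L^2d\tau'\le2(1+\tau)$. With $\tau_0=\varepsilon^{-2}$, it follows that

$$
\frac{w(\tau)}\tau=a(\tau)+(1-\eta)\sqrt\varepsilon\,f(a(\tau))+O(\varepsilon),\qquad\tau_0\le\tau\le T.\tag{5.5}
$$

*Step 2. The epidemic before its first wave.* On $[0,\tau_0]$ we have $a\ge\sigma_2+\eta/2$. Hence $I\le I(0)e^{-\eta\tau/2}$ there, and $I(\tau_0)<\tau_0^{-2}$.

Let $\tau_1$ be the first time in $[\tau_0,T]$ at which $I(\tau)=\tau^{-2}$, or $\tau_1=T$ if there is none. On $[0,\tau_1]$ the ICU constraint holds and $\int I\le C\varepsilon$. Therefore $S=S_0+O(\varepsilon)$ on this interval, and

$$
\log\frac{I(\tau_1)}{I(0)}=\tau_1\Big(S_0-\frac{w(\tau_1)}{\tau_1}+O(\varepsilon)\Big).\tag{5.6}
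$$

If $\tau_1=T$, the right side is at least $\eta T/2$ by (5.5), while the left side is at most $C\log(1/\varepsilon)$. So $\tau_1<T$ and $I(\tau_1)=\tau_1^{-2}$.

The left side of (5.6) is then $O(\log\tau_1)=O(\varepsilon\tau_1)$. By (5.5), at time $\tau_1$ we have

$$
S-a=(1-\eta)\sqrt\varepsilon\,f(a)+O(\varepsilon),\qquad a=S_0+O(\sqrt\varepsilon).
$$

Since $\mu(S_0)\le\theta$, at that time

$$
K(a,S)=\frac{(S-a)^2}{2a}+O(\varepsilon^{3/2})\le(1-\eta)^2\theta\varepsilon+O(\varepsilon^{3/2}).\tag{5.7}
$$

*Step 3. A Lyapunov function for all later times.* Set

$$
E=K(a,S)+I+g\log\frac{\theta\varepsilon}I .
$$

At $\tau_1$ the last two terms are $o(\varepsilon)$, so (5.7) gives $E(\tau_1)<\theta\varepsilon$. From (3.1) and $\dot a=-ga$,

$$
\frac d{d\tau}K(a,S)=-ga\log\frac aS-(S-a)I .
$$

Consequently, in the sense of measures,

$$
dE=-g\,K(a,S)\,d\tau+\log\frac{\theta\varepsilon}I\,dg .
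$$

As long as $I\le\theta\varepsilon$, the right side is nonpositive, and so $I\le E\le E(\tau_1)<\theta\varepsilon$. Hence $I$ never reaches $\theta\varepsilon$ after $\tau_1$. This completes the proof of Theorem 5.1. $\square$

**Remark 5.2.** If only $\theta$ is uncertain, the calendar (5.4) is a power law for as long as $a\ge\sigma_1$:

$$
b=\frac\gamma{\sigma_2+\eta}\,(1+\tau)^{(1-\eta)\sqrt{2i_M/s_0}} .
$$

By the lower bound, no use of repeated lockdowns can improve on the rate $\kappa$ that these monotone calendars approach.

## 6 Safe Zones in General Compartmental Models

We now allow $n$ susceptible classes $s_k$ and a vector $x\in\mathbb R^d_+$ of infected compartments:

$$
s_k'=-\theta b\,s_k\langle\varphi_k,x\rangle,\qquad x'=A(\theta bs)\,x,\qquad A(z)=\sum_{k=1}^nz_k\,\alpha_k\varphi_k^\top-\Gamma .\tag{6.1}
$$

Inequalities between vectors are componentwise, and $|x|=\sum_jx_j$. We make the following assumptions.

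- The vectors $\alpha_k,\varphi_k$ are nonnegative, with $|\alpha_k|=1$ and $\varphi_k\ne0$.
- The matrix $\Gamma$ is a nonsingular M-matrix: its off-diagonal entries are nonpositive, and $p^\top\Gamma>0$ for some $p>0$.
- For $z>0$, the matrix $A(z)$ is irreducible. Its Perron eigenvalue is denoted by $\rho(z)$.
- The initial data are $s(0)=s^0>0$ and $x(0)=i_0x^0$, where $x^0>0$ and $|x^0|=1$. Both $s^0$ and $x^0$ are fixed.
- The transmissibility ranges over $[\theta_1,\theta_2]$, where $0<\theta_1<\theta_2$ and $\rho(\theta_2\beta_*s^0)<0<\rho(\theta_1\beta s^0)$.

The *safe zone* $\mathcal S(b)$ of a calendar is the set of $\theta\in[\theta_1,\theta_2]$ for which $|x|\le i_M$ at all times.

A deterministic model allows the infection to return from arbitrarily low prevalence. To obtain a statement that does not rely on this, let $\Lambda\ge0$. Denote by $\mathcal H_\Lambda(b)$ the set of $\theta\in[\theta_1,\theta_2]$ for which there is a time $t_f$ with

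$$
\rho(\theta\beta s(t_f))<0,\qquad e^{-\Lambda}i_M\le|x|\le i_M\ \text{ on }[0,t_f].
$$

These scenarios reach herd immunity without overflow and without falling below the floor $e^{-\Lambda}i_M$.

**Theorem 6.1.** *Under the assumptions above, fix $\nu>1$. There are $c_0,c,C>0$ such that the following hold for small $i_M$ and $i_M^\nu\le i_0\le c_0i_M$.*

1. *Every calendar satisfies $\ \operatorname{meas}\mathcal S(b)\le C\sqrt{i_M}\,\log\big(2+\sqrt{i_M}\,J(b)\big)$.*
2. *Every calendar, whatever its effort, satisfies $\ \operatorname{meas}\mathcal H_\Lambda(b)\le C\sqrt{i_M}\,\log(2+\Lambda)$ for all $\Lambda\ge0$.*
3. *The infimum $V$ of the effort over calendars with $\mathcal S(b)=[\theta_1,\theta_2]$ satisfies*
$$
e^{c/\sqrt{i_M}}\le V\le e^{C/\sqrt{i_M}} .
$$

The proof uses the following lemma. Along a trajectory, put $z=\theta bs$ and $F_k=z_k\langle\varphi_k,x\rangle\alpha_k$. Let $\Psi(t,t')$ be the fundamental matrix of $A(z(\cdot))$.

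**Lemma 6.2.** *Uniformly over calendars, $\theta\in[\theta_1,\theta_2]$ and $0<i_0\le1$, the following hold.*

1. *$\int_0^\infty|x|\le C$, $\ c\le z_k\le C$, $\ x_j\ge c|x|$, and $\ c\le\partial\rho/\partial z_k\le C$ on the range of $z$.*
2. *For $t'\le t$, we have $\ c\,\mathbf 1_{t-t'\ge1}\,x(t)\le\Psi(t,t')F_k(t')\le C\,x(t)$.*
3. *If $b$ is nondecreasing and piecewise constant, then $\log|x(t)|=\log i_0+\int_0^t\rho(z)+O(1)$.*

**Proof of Theorem 6.1.** Fix a calendar. Put $u(t,\theta)=\theta|x(t)|$ and

$$
N(t,\theta)=\int_0^t\frac{(t-t')(1+t')}{1+t}\,u(t',\theta)\,dt' .
$$

This quantity is modelled on the Lyapunov–Hartman–Wintner criterion for the absence of conjugate points [Har64, Chapter XI]. It is nondecreasing in $t$. Its kernel lies between $\frac12\min\{1+t',t-t'\}$ and $\min\{1+t',t-t'\}$.

*Step 1. While $N$ is small, scenarios separate exponentially.* Put $D=\theta\,\partial_\theta$, $P_k=D\log(\theta s_k)$ and $Q_j=D\log(\theta x_j)$. Differentiating (6.1) and using Duhamel's formula, we get

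$$
P_k(t)=1-\int_0^tb\sum_j\varphi_{kj}\,\theta x_j\,Q_j,\qquad Q_j(t)=1+\sum_k\int_0^tH_{jk}(t,t')P_k(t')\,dt',
$$

where $H_{jk}(t,t')=\big(\Psi(t,t')F_k(t')\big)_j/x_j(t)$. By Lemma 6.2(2), $c\,\mathbf 1_{t-t'\ge1}\le H_{jk}\le C$.

As long as all $Q_j$ are nonnegative, we have $P_k\le1$, and hence $Q_j\le C(1+t)$. It follows that $1-P_k(t)\le C\int_0^t(1+t')u\,dt'$. Therefore, for some $c_1>0$,

$$
Q_j(t)\ge1+c\,(t-1)^+-C(1+t)N(t)\ge\big(2c_1-CN(t)\big)(1+t).
$$

Let $n_0=c_1/C$ and $t_\theta=\inf\{t:N(t,\theta)\ge n_0\}\in(0,\infty]$. By continuity in $t$, we have $D\log u\ge c_1(1+t)$ wherever $N\le n_0$.

In particular $DN>0$ wherever $t>0$ and $N\le n_0$. So the inequality $N\le n_0$ is preserved when $\theta$ decreases. Integrating in $\theta$, we conclude that

$$
u(t,\theta')\le u(t,\theta)\,e^{-c(1+t)(\theta-\theta')}\qquad\text{for }t\le t_\theta,\ \ \theta_1\le\theta'\le\theta .\tag{6.2}
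$$

*Step 2. Few scenarios can leave this regime safely.* Let $\mathcal E_T$ be the set of $\theta$ such that $t_\theta\le T$ and $|x|\le\varepsilon$ on $[0,t_\theta]$. We claim that

$$
\operatorname{meas}\mathcal E_T\le C\sqrt\varepsilon\,\log(2+\sqrt\varepsilon\,T).\tag{6.3}
$$

Define

$$
W(t,\theta)=\max\big\{\sqrt{u(t',\theta)}:\ (t-1)^+/2\le t'\le t\big\}.
$$

For $\theta\in\mathcal E_T$, put $\mathcal W=\int_0^{t_\theta}W\,dt$. Since $W(t)\ge\sqrt{u(t')}$ for $t'\le t\le2t'+1$,

$$
\sqrt{u(t')}\,\min\{1+t',\,t_\theta-t'\}\le\mathcal W\qquad(0\le t'\le t_\theta).
$$

Hence $n_0=N(t_\theta,\theta)\le\mathcal W\int_0^{t_\theta}\sqrt u\le\mathcal W^2$. We also have $W\le C\sqrt\varepsilon$ on $[0,t_\theta]$. For a suitable $t_0=c/\sqrt\varepsilon$, it follows that $t_\theta>t_0$ and

$$
\int_{t_0}^{t_\theta}W(t,\theta)\,dt\ge\tfrac12\sqrt{n_0}.\tag{6.4}
$$

Now fix $t$. If $\theta\in\mathcal E_T$ and $t_\theta\ge t$, then (6.2) gives

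$$
W(t,\theta')\le C\sqrt\varepsilon\,e^{-c(1+t)(\theta-\theta')}\qquad(\theta_1\le\theta'\le\theta).
$$

Integrate in $\theta'$, and let $\theta$ approach the supremum of such values. This yields

$$
\int_{\{\theta\in\mathcal E_T:\ t_\theta\ge t\}}W(t,\theta)\,d\theta\le\frac{C\sqrt\varepsilon}{1+t}.
$$

If $T\le t_0$, the set $\mathcal E_T$ is empty. Otherwise, integrate over $t\in[t_0,T]$ and use (6.4) and Fubini's theorem. This proves (6.3).

*Step 3. Almost no immunity is gained in this regime.* Suppose that $t\le t_\theta$ and $|x|\le\varepsilon$ on $[0,t]$. The times within $\varepsilon^{-1/2}$ of $0$ or $t$ contribute at most $C\sqrt\varepsilon$ to $\int_0^tu$. The remaining times contribute at most $2\sqrt\varepsilon\,N(t)\le2n_0\sqrt\varepsilon$. Thus

$$
s=s^0+O(\sqrt\varepsilon)\quad\text{on }[0,t].\tag{6.5}
$$

*Step 4. Assertion 1.* Let $\theta\in\mathcal S(b)$. Let $l>0$ be a left Perron vector of $A(\theta_1\beta s^0)$, with eigenvalue $\rho_1>0$. By (6.5), for $t\le t_\theta$,

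$$
\big(\log\langle l,x\rangle\big)'\ge\rho_1-C\sqrt\varepsilon-C(\beta-b).
$$

Since $i_0\ge\varepsilon^\nu$ and $|x|\le\varepsilon$, this forces $t_\theta\le T:=C\big(J(b)+\log(1/\varepsilon)\big)$. So $\mathcal S(b)\subset\mathcal E_T$, and (6.3) applies.

*Step 5. Assertion 2.* Let $\theta\in\mathcal H_\Lambda(b)$. By (6.5), its time $t_f$ exceeds $t_\theta$. Take $T=(1+\Lambda)/\sqrt\varepsilon$. The values of $\theta$ with $t_\theta\le T$ lie in $\mathcal E_T$.

If $\theta'<\theta$ are two of the remaining values, (6.2) at time $T$ gives

$$
\theta_1e^{-\Lambda}\le\theta_2\,e^{-cT(\theta-\theta')} .
$$

Hence $\theta-\theta'\le C\sqrt\varepsilon$. Together with (6.3), this proves the assertion.

*Step 6. Assertion 3.* The lower bound follows from Assertion 1. For the upper bound, let $\delta=c_2\sqrt\varepsilon$ and $t_j=2^j\delta^{-2}$ for $j\ge0$. Use the calendar

$$
b(t)=\min\big\{\beta,\ \beta_*+\delta\,\#\{j:t_j\le t\}\big\}.
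$$

Its effort is at most $e^{C/\sqrt\varepsilon}$, with $C$ depending on $c_2$.

Put $r=\rho(z)$ and $X(t)=i_0\exp\int_0^tr$. By Lemma 6.2, $X$ is comparable to $|x|$. The jumps of $r$ are at most $\hat\delta=C_1\delta$, and between jumps $r'\le-c_3X$. These constants do not depend on $c_2$.

Choose $B>4e^3/c_3$. Next choose $c_2$ so small that $X\le B\hat\delta^2$ implies $|x|\le\varepsilon$. Finally choose $c_0<BC_1^2c_2^2$, so that $X(0)<B\hat\delta^2$.

Suppose that $X$ first reaches $B\hat\delta^2$ at a time $t^*$. Since $r<0$ before $\delta^{-2}$, we have $t^*>\delta^{-2}$. For $t'\le t$,

$$
r(t')\ge r(t)-\hat\delta\,\#\{j:t'<t_j\le t\}.
$$

Integrating in $t'$ and using $\sum_{t_j\le t}t_j\le2t$, we get

$$
\log\frac{X(t)}{i_0}\ge t\,\big(r(t)-2\hat\delta\big).
$$

For $\delta^{-2}\le t\le t^*$, the left side is at most $C\log(1/\varepsilon)\le\hat\delta t$. Thus $r\le3\hat\delta$ on $[0,t^*]$.

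It follows that $X\ge e^{-3}B\hat\delta^2$ on $[t^*-1/\hat\delta,\,t^*]$. This interval contains at most one jump, so

$$
r(t^*-)\le4\hat\delta-c_3e^{-3}B\hat\delta<0 .
$$

Then $X$ is decreasing just before $t^*$, a contradiction. So the calendar is safe for every $\theta\in[\theta_1,\theta_2]$. $\square$

**Remark 6.3.**

1. Accepting a risk of overflow does not remove the exponential cost. Let $\theta$ have a bounded density, and let $b$ be a random calendar independent of $\theta$. By Assertion 1 and Jensen's inequality, the probability of safety is $O\big(\sqrt{i_M}\log(2+\mathbb E J)\big)$. Any fixed positive probability therefore requires $\mathbb EJ\ge e^{c/\sqrt{i_M}}$.
2. A floor of one individual in a population of size $\mathcal N$ corresponds to $\Lambda=\log(\mathcal Ni_M)$. Assertion 2 then bounds the measure of the successful scenarios by $C\sqrt{i_M}\log\log\mathcal N$.
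3. Feedback still costs $O(1/i_M)$ in (6.1). Use the relay of Proposition 2.2 on $|x|$ with thresholds $ci_M$ and $ci_M/2$, where $c$ is small and $i_0\le ci_M$. Let $l_*$ be a left Perron vector of $A(\theta_2\beta_*s^0)$. The relay is safe because $\langle l_*,x\rangle$ decreases under $\beta_*$. The bound on its effort follows from $\int_0^\infty|x|\le C$.

## 7 Conclusions

For a known scenario, the time-dependent and feedback forms of the optimal policy coincide. Under the assumptions of Sections 5 and 6, and for small capacity, any fixed interval of uncertainty separates calendars from feedback:

- *with feedback*, an effort $O(1/i_M)$ suffices;
- *with a calendar*, the effort is exponential in $1/\sqrt{i_M}$, with the rate (1.4) in the SIR model;
- *a calendar with the right order of exponent* relaxes restrictions by a multiple of $\sqrt{i_M}$ each time the elapsed time doubles.

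Theorem 5.1 determines $\log V$ to leading order and does not identify an exact minimizer. All our results concern closed deterministic populations. We make no claim for models with a guaranteed inflow of cases, which would shorten the delays behind the lower bounds.

## 8 Appendix: Proof of Lemma 6.2

*Assertion 1.* We have

$$
\Big(\langle p,x\rangle+\sum_k\langle p,\alpha_k\rangle s_k\Big)'=-p^\top\Gamma x\le-c|x| .
$$

Hence $\int_0^\infty|x|\le C$, and therefore $s_k\ge c$. So $z$ stays in a fixed box $[\underline z,\bar z]\subset(0,\infty)^n$.

The matrices $A(z)$ have nonnegative off-diagonal entries and increase with $z$. Therefore

$$
0\le e^{(t-t')A(\underline z)}\le\Psi(t,t')\le e^{(t-t')A(\bar z)}.
$$

By irreducibility, all entries of $\Psi(t'+1,t')$ lie in $[c,C]$. This gives $x_j\ge c|x|$ for $t\ge1$. For $t\le1$ the same bound follows from $x^0>0$.

By the Perron–Frobenius theorem, $\rho(z)$ is simple. Its positive left and right eigenvectors $l(z)$ and $v(z)$ can thus be chosen smoothly in $z$. The derivative

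$$
\frac{\partial\rho}{\partial z_k}=\frac{\langle l,\alpha_k\rangle\langle\varphi_k,v\rangle}{\langle l,v\rangle}
$$

is continuous and positive, so it lies in $[c,C]$ on the whole box.

*Assertion 2.* By Assertion 1, $0\le F_k\le Cx$ and $|F_k|\ge c|x|$. The bounds on $\Psi(t'+1,t')$ then give $\Psi(t'+1,t')F_k(t')\ge c\,x(t'+1)$. The assertion follows because $\Psi$ is nonnegative and $\Psi(t,t')x(t')=x(t)$.

*Assertion 3.* Between the jumps of $b$, the derivative of $\log\langle l(z),x\rangle$ is $\rho(z)+O(\sum_k|z_k'|)$. Its jumps are bounded by a constant times those of $z$. Since $b$ and each $s_k$ are bounded and monotone, the total variation of $z$ is at most $C$. Finally, $\langle l(z),x\rangle$ is comparable to $|x|$. $\square$
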